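# One Round of Community Extraction Matches Every Low-Degree Method in Multilayer Networks with Hidden Active Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a community pattern appears in an unknown set of about $s$ of the $m$ layers of a network. Extraction methods use a provisional community to select layers, and then pool the selected layers. We prove that one such round is as powerful as any low-degree polynomial of the whole network. Every statistic of degree $D$ converts into a one-round extraction procedure that matches its accuracy once the signal-to-noise ratio is raised by a factor polynomial in $D$ and $\log(nm)$. The guarantee holds separately for every pattern of bounded contrast against a known background, with no prior and no block structure. The layer selection is all-or-nothing: it is either exact or empty. A companion theorem gives a single-layer criterion under which the network is worth asymptotically exactly $s^2/m$ layers to low-degree estimators. As applications, we obtain a sharp threshold for two communities and the recovery phase diagram of a small embedded community.

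## 1. Introduction

A multilayer network records several kinds of ties among $n$ actors as $m$ graphs on one vertex set. A community may be visible in only $s$ of these layers, and the analyst is not told which. Summing all layers multiplies the signal by $s$ and the noise variance by $m$, so the sum is worth about $s^2/m$ layers. An analyst who knew the relevant layers would have all $s$.

Wilson, Palowitch, Bhamidi and Nobel (2017) proposed to search for the vertices and the layers together. Their method, Multilayer Extraction, alternates between scoring layers against a candidate community and updating the community on the layers that score well. They proved that the global maximizer of their score is consistent for two dense blocks and fixed $m$. In simulations, the method outperformed aggregation and layer-by-layer analysis.

Their theory leaves two questions open. When can an efficient method gain over aggregation? When it can, is extraction the right way to obtain the gain? We answer both for low-degree polynomials, a standard proxy for efficient computation. We make three contributions.

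1. We show that extraction is universal. Any degree-$D$ statistic of the network is matched by one round of extraction, at a cost of order $D^5\log(nm)$ in signal-to-noise ratio (Theorem 2). The pattern is an arbitrary matrix of bounded contrast. It may contain any number of overlapping or nested communities, the layers may be arbitrarily sparse, and $m$ is unrestricted.

2. We give a criterion under which aggregation cannot be improved, with no loss in signal-to-noise ratio or degree (Theorem 3). It holds for every prior and involves only a single-layer problem.

3. We determine the low-degree limits of two models that follow the persistence and embedded-community experiments of Wilson et al. (Theorems 10 and 11). In the first, aggregation attains the sharp threshold. In the second, extraction gains a power of $n$ in an explicit region.

### 1.1 Related Work

Taylor, Caceres and Mucha (2017) found the factor $s^2/m$ in a random-matrix analysis of the summed network. Their analysis concerns particular spectral methods. Lei, Zhang and Zhu (2024) gave a low-degree testing bound for two blocks when the layers have hidden signs, matching the algorithm of Lei and Lin (2023) up to logarithms. Gong, Huang and Li (2026) and Li (2026) study multilayer block models in which the parameters of each layer are prescribed. Luo and Zhang (2022) obtained computational thresholds for a planted subtensor with comparable side lengths in Gaussian noise. Each of these works treats a specific signal model.

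Low-degree estimation was developed by Hopkins and Steurer (2017), Schramm and Wein (2022), and Sohn and Wein (2025). Like these authors, we bound a second moment from below by discarding part of the randomness.

The results closest in spirit to ours identify low-degree polynomials with a more structured class of algorithms. Brennan et al. (2021) do so for statistical query tests. Montanari and Wein (2025) and Fu, Jones, Sohn and Wein (2026) do so for message passing in a rank-one Gaussian model with a product prior. Theorem 2 differs in being an explicit conversion of estimators that is valid at each fixed signal.

### 1.2 Overview of the Paper

Section 2 defines the model and two scores. Section 3 states the general theorems. Section 4 develops the supporting lemmas and proves Theorem 3. Section 5 describes the procedure and proves Theorem 2. Section 6 contains the applications, and Section 7 lists open problems. The remaining proofs are in Appendices A and B.

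## 2. Scoring a Layer

### 2.1 The Null Model and the Active Layers

Let $\mathcal E$ be the set of pairs of vertices in $[n]$. Under the null model, each pair $e$ is independently an edge with known probability $q_e\in(0,1/2]$. This covers Erdős–Rényi and expected-degree models. A *pattern* is a vector $p\in[0,1]^{\mathcal E}$ of edge probabilities.

The network $\mathbf G=(G_1,\dots,G_m)$ is generated in two steps.

1. Each layer is independently *active* with known probability $\pi\in(0,1/2]$. The set $L$ of active layers is not observed.
2. Edges are drawn independently, with probabilities $p$ in active layers and $q$ in the others.

Define the standardized layers and the *signal* by
$$y_{\ell e}=\frac{\mathbb 1\{e\in G_\ell\}-q_e}{\sqrt{q_e(1-q_e)}},\qquad x_e=\frac{p_e-q_e}{\sqrt{q_e(1-q_e)}}.$$
Thus $y_\ell$ has mean $x$ if $\ell$ is active and mean $0$ otherwise. Put
$$s=m\pi,\qquad \rho=\frac{s^2}{m-s},\qquad \bar\rho=\max\{1,\rho\}.$$
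Note that $s^2/m\le\rho\le 2s^2/m\le s$. We write $|\cdot|$ for the Euclidean norm of a vector or array.

The network has *contrast at most* $\Gamma\ge1$ if $q_e/\Gamma\le p_e\le\min\{\Gamma q_e,1/2\}$ for all $e$. In that case, conditionally on $L$,
$$\Gamma^{-1}\le \operatorname{Var}y_{\ell e}\le\Gamma,\qquad |x_e|\le\Gamma\sqrt{2q_e},\qquad |y_{\ell e}-\mathbb Ey_{\ell e}|\le\sqrt{2/q_e}.\tag{1}$$

### 2.2 The Layer Score and the Capture Score

For a direction $v\in\mathbb R^{\mathcal E}$ with $|v|\le1$, the *layer score* is $Q_\ell(v)=\langle y_\ell,v\rangle$. Taking $v_e$ proportional to $\sqrt{q_e(1-q_e)}\,\mathbb 1\{e\subseteq B\}$ gives a multiple of the set modularity of Wilson et al., with $q_e$ in place of their configuration-model term.

The layer score is informative when $|\langle x,v\rangle|$ is large. Our second score measures how large a low-degree method can make this quantity from a single observation. Let the signal $X$ be drawn from any prior. A *Gaussian layer of strength $r$* is $W_r=X+Z/\sqrt r$, where $Z$ is an independent standard Gaussian vector.

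**Definition 1.** The *capture score* $\kappa_D(r)\ge0$ is given by
$$\kappa_D(r)^2=\sup_\psi\frac{\mathbb E\langle X,\psi(W_r)\rangle^2}{\mathbb E|\psi(W_r)|^2},$$
where $\psi$ ranges over nonzero $\mathbb R^{\mathcal E}$-valued polynomials of degree at most $D$.

## 3. Optimality Analysis

A *statistic of degree $D$* is a vector-valued polynomial $f$ of degree at most $D\ge1$ in the edge indicators of all layers. Its *mean function* $g(x)=\mathbb E_xf$ is a polynomial of degree at most $D$. We write $\operatorname{Var}_xf=\mathbb E_x|f-g(x)|^2$. Both expectations include the randomness of $L$.

### 3.1 Optimality of Extraction

A *$K$-fold amplification* of the network is a network with the same $n,m,\pi$, a known background $q'$, and signal $\sqrt K\,x$. One example multiplies $p-q$ by $\sqrt K$. When $q_e$ is constant and small, another multiplies both $p$ and $q$ by about $K$.

The procedure of Section 5 works as follows. It computes directions from sums of layers in the first half of the network. It selects a set $\widehat L$ in the second half by thresholding a layer score. It then outputs a polynomial $\widehat f$ of degree $D$ in $2D$ sums of layers. These sums run over $\widehat L$ if layers were selected, and over fixed batches otherwise. Let $L_2=\{\ell\in L:\ell>m/2\}$.

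**Theorem 2.** *For each $\Gamma\ge1$ there is a constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and*
$$s\ge CD^2/\varepsilon,\qquad K\ge CD^5\varepsilon^{-2}\log(nm).$$
*Let $f$ be a statistic of degree $D$ with at most $n^2$ coordinates. Build the procedure of Section 5 from $f$ and run it on a $K$-fold amplification. This takes $(nm)^{O(D)}$ arithmetic operations. For every signal $x$ at which both networks have contrast at most $\Gamma$, there is an event $\Omega$ of probability at least $1-\varepsilon$ such that:*

*(a) on $\Omega$, either $\widehat L=L_2$ or $\widehat L=\emptyset$;*

*(b) $\mathbb E\big[\,|\widehat f-g(x)|^2\,\mathbb 1_\Omega\big]\le\varepsilon\operatorname{Var}_xf$.*

Here $g(x)$ and $\operatorname{Var}_xf$ refer to the original network. Extraction therefore recovers the mean of $f$ to within a small fraction of the standard deviation of $f$. For every target $h(x)$, the triangle and Cauchy–Schwarz inequalities give
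$$\mathbb E\big[\,|\widehat f-h(x)|^2\,\mathbb 1_\Omega\big]\le(1+\varepsilon)\,\mathbb E_x|f-h(x)|^2 .$$

### 3.2 Optimality of Aggregation

Now let $X$ have an arbitrary prior. A *target* is a square-integrable random vector $h$ that is independent of the data given $X$, such as a function of the community labels. For data $Y$, define
$$\operatorname{Corr}_D(h;Y)=\sup\big\{\mathbb E\langle f(Y),h\rangle:\ \deg f\le D,\ \mathbb E|f(Y)|^2\le1\big\}.$$
The least mean squared error at degree $D$ is $\mathbb E|h|^2-\operatorname{Corr}_D(h;Y)^2$.

**Theorem 3.** *(a) Let $r\ge\rho$, and set*
$$\beta=\kappa_D(r)+2\sqrt{D/r},\qquad \eta=D\sqrt{(\rho/r)\,(e^{2\beta^2}-1)}.\tag{2}$$
*If $\eta\le1/4$, then every target satisfies*
$$\operatorname{Corr}_D(h;\mathbf G)\le(1+2\eta)\operatorname{Corr}_D(h;W_r).$$

*(b) Consider a sequence of models with bounded contrast in which $D\kappa_D(\rho)$, $D^3/\rho$ and $D\pi$ tend to zero. Then, uniformly over targets,*
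$$\operatorname{Corr}_D(h;\mathbf G)=(1+o(1))\operatorname{Corr}_D(h;W_\rho).$$
*This correlation is attained, up to a factor $1+o(1)$, by a polynomial in sums over batches of layers fixed in advance.*

### 3.3 Discussion of Theoretical Results

A statistic of degree $D$ can use subgraph counts within layers, correlations between layers, and products of these. Theorem 2 says that such features add nothing unless they lead to a direction that identifies the active layers. For polylogarithmic $D$, the required amplification is polylogarithmic. The running time is of the same form as the time needed to evaluate $f$ from its coefficients.

Theorem 3(a) needs no bound on the contrast. The equivalence in part (b) is computational rather than statistical. In Section 6.1, the labels can be recovered almost perfectly from $\mathbf G$ while $W_\rho$ carries almost no information about them.

The procedure has the form of Multilayer Extraction, but its vertex step is derived from $f$. We make no claim about the greedy vertex search of Wilson et al. Our lower bounds concern polynomials, and are not lower bounds against all efficient algorithms.

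## 4. Proofs

### 4.1 Notation and Supporting Lemmas

For a polynomial $g$ with vector or array values, define
$$|g|_{r,x}^2=\sum_\alpha\frac{|\partial^\alpha g(x)|^2}{\alpha!\,r^{|\alpha|}}=\sum_{j\ge0}\frac{|\nabla^jg(x)|^2}{j!\,r^j},\qquad \|g\|_r^2=\mathbb E|g|^2_{r,X}.$$
The quantity $|g|_{r,x}$ is the Fock norm (Bargmann, 1961) of $u\mapsto g(x+u)$. In this norm the monomials $u^\alpha$ are orthogonal, with squared norms $\alpha!\,r^{-|\alpha|}$. We use four standard facts. In the first three, degrees are at most $D$.

**(N1)** The norm decreases in $r$. For $r\le r'$,
$$|g|^2_{r,x}\le(r'/r)^D|g|^2_{r',x},\qquad |g-g(x)|^2_{r',x}\le(r/r')\,|g-g(x)|^2_{r,x}.$$

**(N2)** In the Fock norm, $\sum_e\|\partial_eP\|^2\le rD\|P\|^2$, and multiplication by $u_e$ is adjoint to $\partial_e/r$. Both statements are checked on monomials. Hence $\|\sum_eu_eP_e\|^2\le(D/r)\sum_e\|P_e\|^2$ when each $P_e$ has degree at most $D-1$.

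**(N3)** The map $\varphi\mapsto g(\cdot)=\mathbb E\varphi(\cdot+Z/\sqrt r)$ is a degree-preserving bijection on polynomials. The Hermite expansion gives $\mathbb E|\varphi(x+Z/\sqrt r)|^2=|g|_{r,x}^2$.

**(N4)** Let $\mathbf F$ be affine in each of several independent random vectors with covariances $\Sigma_i$. The expansion of $\mathbf F$ about their means is orthogonal, so
$$\mathbb E|\mathbf F|^2=\sum_I\Big\langle\nabla_I\mathbf F,\Big(\bigotimes_{i\in I}\Sigma_i\Big)\nabla_I\mathbf F\Big\rangle .$$
Here $\nabla_I$ differentiates once in each vector indexed by $I$, at the means.

For a fixed vector $x$, let $\partial_x$ denote the derivative in direction $x$, and let $x\cdot\Psi$ denote the polynomial $z\mapsto\langle x,\Psi(z)\rangle$. In both expressions $x$ is a constant and is not differentiated.

We associate two polynomials with a statistic $f$. Write $y^U=\prod_{e\in U}y_e$ for $U\subseteq\mathcal E$. Since the data are binary, $f$ is a linear combination of monomials $\prod_\ell y_\ell^{U_\ell}$ with $\sum_\ell|U_\ell|\le D$. Introduce variables $z=(z_e)$ and $w=(w_U)_{2\le|U|\le D}$, and let $\chi(z)=(z^U)_{2\le|U|\le D}$.

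Define $F(z,w)$ by replacing each factor $y_\ell^{U_\ell}$ with $\pi z_e$ if $U_\ell=\{e\}$, and with $\pi w_{U_\ell}$ if $|U_\ell|\ge2$. Then set
$$\Phi(z,w)=F(z,\chi(z)+w),\qquad\text{so that}\qquad g(z)=\Phi(z,0).$$
If $w_U$ is given weight $|U|$, both $F$ and $\Phi$ have weighted degree at most $D$.

For $k\ge2$, let $T_k$ be the symmetric array of operators with entries
$$T_k(e_1,\dots,e_k)=\frac1{k!}\,\frac{\partial}{\partial w_{\{e_1,\dots,e_k\}}}$$
for distinct $e_i$, and zero otherwise. We call each index of an array a *slot*.

**Definition 4.** The *arrays of $f$* are $\nabla^jg$ for $1\le j\le D$, and $T_{k_1}\cdots T_{k_j}\Phi$ for $j\ge1$ and $\sum_ik_i\le D$. A *probe* is obtained from one of these arrays as follows. Leave one slot free, contract some of the other slots with $z$, and fix the indices in the rest. Then take one output coordinate and the coefficient of one monomial in $w$.

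An array with $k$ slots has weighted degree at most $D-k$. Each probe is therefore an $\mathbb R^{\mathcal E}$-valued polynomial in $z$ of degree at most $D-1$. If $f$ has at most $n^2$ coordinates, there are $n^{O(D)}$ probes. Adding a constant to $f$ does not change them.

#### 4.1.1 Sketch of the Argument

1. The network is no more useful to a polynomial than Gaussian observations of all the moments $x^U$ at strength $\rho$ (Lemma 5).
2. If no probe aligns with the signal, the moments of order two and higher can be discarded (Lemma 6).
3. Sums of layers perform as well as a Gaussian layer (Lemma 7).
4. If some probe aligns with the signal, it yields a direction that identifies the active layers (Lemma 8). These layers suffice to match any statistic (Lemma 9).

#### 4.1.2 Supporting Lemmas

Lemmas 5, 7, 8 and 9 are proved in Appendix A.

**Lemma 5.** *For every signal $x$, we have $|F|^2_{\rho,(x,\chi(x))}\le\mathbb E_x|f|^2$.*

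The next lemma is the main step. The signal in it may be random or deterministic.

**Lemma 6.** *Suppose that every probe $\Psi$ of $f$ satisfies*
$$\mathbb E|X\cdot\Psi|^2_{r,X}\le\kappa^2\|\Psi\|_r^2 .\tag{3}$$
*Define $\beta$ and $\eta$ by (2), with $\kappa$ in place of $\kappa_D(r)$.*

*(a) For every $j\ge1$, $\ \mathbb E|\partial_X^jg|^2_{r,X}\le\beta^{2j}\|\nabla^jg\|_r^2$.*

*(b) If $r\ge\rho$ and $\eta\le1/4$, then $\|g\|_r\le(1+2\eta)(\mathbb E|f|^2)^{1/2}$.*

**Proof.** Substitute $z=X+u$ throughout. Give polynomials in $(u,w)$ the Fock norm with parameter $r$ for $u$ and parameter $\rho$ for $w$. Let $\|\cdot\|_*$ be the root mean square of this norm over $X$. For an array, squared norms are summed over the entries. Put $\zeta=\sqrt{D/r}$. We bound three operations.

(i) Contracting a slot with $u$ multiplies the norm by at most $\zeta$, by (N2). The degree condition holds whenever a slot remains, because each slot accounts for one unit of degree.

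(ii) Take an array of $f$, possibly already contracted with $z$ in some slots. Contracting one more slot with $z$ multiplies its norm by at most $\kappa+\zeta$. To see this, fix the other indices, the output coordinate and the monomial in $w$. What remains is a probe $\Psi$, and its contraction is $X\cdot\Psi+\sum_eu_e\Psi_e$. Apply (3) and (i), and then sum the squares over the fixed choices.

(iii) Applying $T_k$ multiplies the norm by at most $\sqrt{\rho D/(k\cdot k!)}$. This follows from (N2), because the degree in the variables $w_U$ with $|U|=k$ is at most $D/k$.

Bound (ii) is not available after a contraction with $u$. We therefore always perform the contractions with $z$ first.

For part (a), expand $\partial_X^jg=\langle(z-u)^{\otimes j},\nabla^jg\rangle$. By (i) and (ii), its norm is at most $(\kappa+2\zeta)^j\|\nabla^jg\|_r$.

For part (b), let
$$P=\Phi(X+u,w),\qquad P'=F(X+u,\chi(X)+w).$$
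Keeping only the terms free of $w$ gives $\|P\|_*\ge\|g\|_r$. Lemma 5 and $r\ge\rho$ give $\|P'\|_*^2\le\mathbb E|f|^2$.

Since $P'=\Phi(z,\,w-\chi(z)+\chi(z-u))$, Taylor's formula in $w$ gives the finite series $P'=e^{-\mathcal A}P$, where
$$\mathcal A=\sum_U\big(z^U-(z-u)^U\big)\frac{\partial}{\partial w_U}=\sum_{k=2}^D\sum_{i=1}^k(-1)^{i+1}\binom ki\big\langle z^{\otimes(k-i)}\otimes u^{\otimes i},\,T_k\big\rangle .$$
Expand $\mathcal A^jP$ using this formula. All the operators commute. In each term we may therefore apply all the $T_k$ first, then all contractions with $z$, and then all contractions with $u$. By (i)–(iii), $\|\mathcal A^jP\|_*\le\eta_0^j\|P\|_*$, where
$$\eta_0=\sum_{k\ge2}\sqrt{\frac{\rho D}{k\cdot k!}}\,\big(\beta^k-(\beta-\zeta)^k\big)\le D\sqrt{\frac\rho r}\,\sum_{l\ge1}\frac{\beta^l}{\sqrt{l!}}\le\eta .$$
The first inequality uses $\beta^k-(\beta-\zeta)^k\le k\zeta\beta^{k-1}$. The second is Cauchy–Schwarz with weights $2^{-l}$.

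It follows that $\|P'\|_*\ge(2-e^\eta)\|P\|_*$. Finally, $(2-e^\eta)^{-1}\le1+2\eta$ for $\eta\le1/4$. ∎

We next recall the unbiased estimators of Hoeffding (1948). Let $g$ have degree at most $D<b$. Its *polarization* $\widetilde g(V_1,\dots,V_b)$ is obtained by replacing each monomial $z_{e_1}\cdots z_{e_j}$ with the average of $V_{i_1e_1}\cdots V_{i_je_j}$ over distinct $i_1,\dots,i_j\in[b]$.

**Lemma 7.** *Let $V_1,\dots,V_b$ be independent, with mean $x$ and covariances at most $(b-D)(I/r+xx^{\mathsf T}/a)$, where $0<a\le\infty$. Then*
$$\mathbb E\,\widetilde g(V)=g(x),\qquad \mathbb E|\widetilde g(V)|^2\le|g|^2_{r,x}+\sum_{j\ge1}\frac{|\partial_x^jg|^2_{r,x}}{j!\,a^j}.$$

When $a=\infty$, we call $V$ a *source of strength $r$*. Applying the lemma to $g-g(x)$ bounds the variance of $\widetilde g(V)$.

**Lemma 8.** *Let $\Psi$ have degree at most $D$ and satisfy $|x\cdot\Psi|_{r,x}>\kappa|\Psi|_{r,x}$. Let $V$ be a source of strength at least $Dr/\varepsilon$, where $\varepsilon\le1$. With probability at least $1-16\varepsilon$, one of the vectors $v=\widetilde{\partial^\alpha\Psi}(V)$, $|\alpha|\le D$, satisfies $|\langle x,v\rangle|>\kappa|v|/3$.*

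**Lemma 9.** *If the contrast is at most $\Gamma$ and $R=\Gamma(s+D)$, then $|g-g(x)|^2_{R,x}\le\operatorname{Var}_xf$.*

### 4.2 Proof of Theorem 3

By (N3), condition (3) holds with $\kappa=\kappa_D(r)$ for every $\Psi$ of degree at most $D$. Given $f$, let $\varphi$ correspond to its mean function $g$ under (N3). Then $\varphi(W_r)$ and $f$ have the same conditional mean given $X$, so they have the same inner product with $h$. Also $\mathbb E|\varphi(W_r)|^2=\|g\|_r^2$. Lemma 6(b) now proves part (a).

In part (b), taking $r=\rho$ gives $D\beta\to0$ and $\eta\to0$. This proves one inequality.

For the other, fix $b>D$ disjoint batches of $M=\lfloor m/b\rfloor$ layers. The *blind aggregates* are $V_i=(M\pi)^{-1}\sum_{\ell\in\text{batch }i}y_\ell$. Given $X=x$, each layer has mean $\pi x$ and covariance at most $(1+\Gamma\pi)I+\pi xx^{\mathsf T}$. Lemma 7 therefore applies with
$$r=\rho_b:=\frac{(b-D)M\pi^2}{1+\Gamma\pi},\qquad a=s_b:=(b-D)M\pi .\tag{4}$$
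Since $m\ge\rho$ and $D^3/\rho\to0$, we can choose $b$ with $D^2/b\to0$ and $bD/m\to0$. Then $(\rho/\rho_b)^D\to1$.

For any $g$ of degree at most $D$, the statistic $\widetilde g(V)$ has degree $D$ and mean function $g$. By Lemma 7, (N1), Lemma 6(a) and (N2),
$$\mathbb E|\widetilde g(V)|^2\le(\rho/\rho_b)^D\exp(\beta^2\rho D/s_b)\,\|g\|^2_\rho=(1+o(1))\|g\|_\rho^2 .$$
Together with (N3), this proves the reverse inequality. ∎

## 5. The Extraction Procedure

The procedure receives $f$ and the standardized layers $y'_\ell$ of the amplified network. Active layers have mean $x'=\sqrt Kx$. Layer scores in this section are computed from $y'_\ell$.

### 5.1 Initialization

A *seed* consists of $2D$ disjoint batches of layers from the first half of the network, with a guess $S_i\in[m]$ for the number of active layers in each batch. It defines the vectors
$$V_i=\frac1{S_i\sqrt K}\sum_{\ell\in\text{batch }i}y'_\ell .$$
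We use two families of seeds. The first has fixed batches of size $M=\lfloor m/(4D)\rfloor$, with all possible guesses. The second has all choices of $2D$ single layers, each with guess $1$.

### 5.2 Extraction

*Vertex step.* For every seed, every probe $\Psi$ and every $|\alpha|\le D$, compute $v=\widetilde{\partial^\alpha\Psi}(V)$. Let $J=(nm)^{O(D)}$ be the number of these vectors, and put $t^2=4\Gamma\log(2mJ/\varepsilon)$. Normalize each nonzero $v$ to unit length. Then set to zero every coordinate with $|v_e|>\Gamma\sqrt{2q'_e}/t$.

*Layer step.* Look for a direction $v$ and a layer $\ell>m/2$ with $|Q_\ell(v)|\ge3t$. If there is none, set $\widehat L=\emptyset$. Otherwise take the first such $v$ and set
$$\widehat L=\{\ell>m/2:\ |Q_\ell(v)|\ge t\}.$$

### 5.3 Refinement

If $|\widehat L|\ge2D$, form $2D$ disjoint batches of $\lfloor|\widehat L|/(2D)\rfloor$ selected layers. Output $\widetilde g$ evaluated at the batch means of $y'_\ell/\sqrt K$.

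Otherwise output the *default estimate* $\widehat f_0$. If $\rho\ge1$, this is $\widetilde g$ evaluated at $2D$ blind aggregates of $y'_\ell/\sqrt K$. If $\rho<1$, it is the constant $g(0)$.

Each stage takes $(nm)^{O(D)}$ operations, including the computation of the probes from the coefficients of $f$.

### 5.4 Proof of Theorem 2

We prove the conclusions with $O(\varepsilon)$ in place of $\varepsilon$. Running the procedure with a small constant multiple of $\varepsilon$ then gives the theorem. Fix $x$ and put
$$\tau^2=\operatorname{Var}_xf,\qquad r_1=144D^2\bar\rho,\qquad r_2=D^2r_1/\varepsilon,\qquad \kappa^2=\frac{\varepsilon}{144D^3}.$$
For large enough $C$, the hypothesis on $K$ gives
$$\frac{K\bar\rho}{64\Gamma}\ge\frac{Dr_2}\varepsilon,\qquad \sqrt K\,\kappa\ge15t,\qquad \frac{Ks}{16\Gamma}\ge\frac{\Gamma(s+D)}\varepsilon.\tag{5}$$

*Step 1: a good seed exists.* Let $\Omega_1$ be the event that each fixed seed batch contains at least $M\pi/2$ active layers and that $|L_2|\ge s/4$. By Chebyshev's inequality, it fails with probability $O(D^2/s)=O(\varepsilon)$.

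Condition on a set $L$ for which $\Omega_1$ holds. With correct guesses, the fixed batches give vectors with mean $x$ and covariance at most $4\Gamma I/(KM\pi^2)$. They form a source of strength at least $K\rho/(64\Gamma)$. Each fixed batch also contains an active layer, and one such layer from each gives a source of strength at least $K/\Gamma$. By (5), some seed determined by $L$ has strength at least $Dr_2/\varepsilon$.

*Step 2: selection is all-or-nothing.* Condition on $L$ and on the first half of the network, which determines the directions. By (1), each score in the second half is a sum of independent terms. Their total variance is at most $\Gamma$, and after centering each is bounded by $2\Gamma/t$. Bernstein's inequality bounds the probability of a deviation of at least $t$ by $2e^{-t^2/(4\Gamma)}$. Hence the event $\Omega_2$ that all deviations are smaller than $t$ has probability at least $1-\varepsilon$.

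On $\Omega_2$, inactive layers have $|Q_\ell(v)|<t$. If some layer has $|Q_\ell(v)|\ge3t$, then $|\langle x',v\rangle|>2t$, so every active layer in the second half has $|Q_\ell(v)|>t$. This proves (a).

*Step 3: the active layers suffice.* On $\Omega_1$, let $\widehat f_1$ be the estimate computed from the true set $L_2$. Given $L$, its batches form a source of strength at least $Ks/(16\Gamma)$. Lemmas 7 and 9, together with (N1) and (5), give
$$\mathbb E\big[|\widehat f_1-g(x)|^2\mathbb 1_{\Omega_1}\big]\le\varepsilon\tau^2 .\tag{6}$$

*Step 4: some probe aligns with the signal.* Suppose that $|x\cdot\Psi|_{r,x}>\kappa|\Psi|_{r,x}$ for some probe $\Psi$ and some $r\in\{r_1,r_2\}$. By Step 1 and Lemma 8, outside an event of probability $O(\varepsilon)$, one of the normalized directions satisfies $|\langle x',v\rangle|>\sqrt K\kappa/3\ge5t$.

Every coordinate that is then set to zero satisfies $|x'_ev_e|\le tv_e^2$, by (1). After truncation we therefore still have $|\langle x',v\rangle|>4t$. Let $\Omega$ be the intersection of this event with $\Omega_1\cap\Omega_2$. On $\Omega$ some score exceeds $3t$, so $\widehat L=L_2$ and $\widehat f=\widehat f_1$. Now (6) proves (b).

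*Step 5: no probe aligns with the signal.* In the remaining case, (3) holds for the deterministic signal $x$ at both $r_1$ and $r_2$. At $r_1$ we have $\beta\le1/4$ and $\eta\le1/4$. Lemma 6(b), applied to $f-g(x)$, gives
$$|g-g(x)|_{r_1,x}\le2\tau.$$
At $r_2$ we have $\beta^2r_1D\le2\kappa^2r_1D+8D^2r_1/r_2\le10\varepsilon\bar\rho$. Apply Lemma 6(a) at $r_2$, followed by (N1) and (N2). This gives
$$|g-g(x)|^2_{r_2,x}\le4\varepsilon\tau^2,\qquad |\partial_x^jg|^2_{r_2,x}\le4\tau^2(10\varepsilon\bar\rho)^j\quad(j\ge1).\tag{7}$$

Suppose that $\rho\ge1$. The rescaled blind aggregates satisfy the hypothesis of Lemma 7 with $r=K\rho_{2D}\ge r_2$ and $a=s_{2D}\ge s/4\ge\rho/4$, in the notation of (4). By (7),
$$\mathbb E|\widehat f_0-g(x)|^2\le4\tau^2(\varepsilon+e^{40\varepsilon}-1).$$
Suppose instead that $\rho<1$. Taylor's formula and (7) give
$$|\widehat f_0-g(x)|=|g(0)-g(x)|\le\sum_{j\ge1}\frac{|\partial_x^jg(x)|}{j!}\le2\tau\big(e^{\sqrt{10\varepsilon}}-1\big).$$
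In both cases the mean squared error of $\widehat f_0$ is $O(\varepsilon)\tau^2$. On $\Omega=\Omega_1\cap\Omega_2$ the output equals $\widehat f_0$ or $\widehat f_1$. Adding this bound to (6) proves (b). ∎

## 6. Applications

The theorems of this section are proved in Appendix B. Neither involves amplification.

### 6.1 Persistence

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Take $q_e\equiv q\le1/4$ and $p_{ij}=q(1+\theta\sigma_i\sigma_j)$, where $\theta\in(0,1)$ is bounded away from $1$. The signal-to-noise ratio of one active layer is $\lambda=nq\theta^2/(1-q)$.

**Theorem 10.** *Suppose that $\pi\to0$, $\rho\to\infty$ and $\lambda s^2/m\to\Lambda\in(0,\infty)$ as $n\to\infty$.*

*(a) If $\Lambda<1$ and $D=o(\rho^{1/3})$, then $\operatorname{Corr}_D(\sigma_1\sigma_2;\mathbf G)^2=O(1/n)$.*

*(b) If $\Lambda>1$ and $s\ge\log^2n$, then a polynomial of degree $O(\log n)$ in the sum of all layers has correlation with $\sigma_1\sigma_2$ bounded away from zero.*

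*(c) If $\lambda n/\log m\to\infty$, then for every $\Lambda$ an exhaustive search recovers all but $o(n)$ labels, up to a global sign, with probability tending to one.*

For example, take $m=n$ and $s=n^{3/4}$. Below the Kesten–Stigum threshold $\Lambda=1$ of the summed network, global maximization succeeds but every polynomial of degree $o(n^{1/6})$ fails. Consistency of a global maximizer can thus hold far beyond the reach of low-degree methods.

### 6.2 Single Embedded Communities

Place each vertex in a set $B$ independently with probability $k/n$. Take $q_e\equiv q$. Let $p_e=p>q$ for pairs inside $B$, and $p_e=q$ otherwise. Assume bounded contrast, and put
$$\mu^2=\frac{(p-q)^2}{q(1-q)},\qquad \nu=\max\{1,k^2/n\},\qquad \mathcal S=\mu^2\nu\,\max\big\{\bar\rho,\ \min\{\nu,s\}\big\}.$$
Write $a\ll b$ if $b/a\ge n^c$ for some fixed $c>0$ and all large $n$. Assume that $k,m,s,\mu$ are each of the order of a fixed power of $n$, with $1\ll k\ll n$, $1\ll s\ll m$ and $\mu\ll1$.

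**Theorem 11.** *(a) If $\mathcal S\gg1$, then a polynomial-time algorithm recovers $B$ exactly with probability tending to one.*

*(b) If $\mathcal S\ll1$, then for some $c>0$, every estimator of $\mathbb 1\{1\in B\}$ of degree at most $n^c$ has mean squared error at least $(1-o(1))k/n$. This is asymptotically the error of a constant.*

The term $\bar\rho$ in $\mathcal S$ comes from aggregation, and the term $\min\{\nu,s\}$ comes from extraction. For example, take $k=n^{3/4}$, $m=n^2$, $s=n$ and $\mu^2=n^{-3/4}$. Selecting layers and pooling them recovers $B$. By Lemma 13 below, neither $W_1$ nor $W_\rho$ permits low-degree recovery.

## 7. Discussion

When one pattern is hidden in a subset of the layers, linear layer scores and sums of layers account for the full power of low-degree polynomials. Further rounds of alternation can improve on one round, within this class, only by the amplification factor of Theorem 2.

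Three problems remain. The first is to find the least amplification that suffices. The second is to remove the bound on the contrast, or the assumption that the background is known. The third is to allow several unknown patterns with different layer sets. This will require more than sums of layers. If the patterns $x$ and $-x$ are equally frequent, every blind sum has mean zero, while second moments remain informative (Lei and Lin, 2023).

## Appendix A. Proofs of Lemmas from Section 4

### A.1 Proof of Lemma 5

Let $\Xi_\ell=(y_\ell,\chi(y_\ell))$. Then $f=\mathbf F(\Xi_1,\dots,\Xi_m)$, where $\mathbf F$ is affine in each argument and $F(\cdot)=\mathbf F(\pi\,\cdot,\dots,\pi\,\cdot)$.

The vectors $\Xi_\ell$ are independent with mean $\pi(x,\chi(x))$. In an inactive layer, the coordinates of $\Xi_\ell$ are centered and orthonormal. The law of total covariance gives $\operatorname{Cov}\Xi_\ell\succeq(1-\pi)I$. By (N4),
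$$\mathbb E_x|f|^2\ge\sum_{I\subseteq[m]}(1-\pi)^{|I|}|\nabla_I\mathbf F|^2 .$$
The array $\nabla^jF$ equals $\pi^j$ times a sum over at most $m^j$ ordered tuples of distinct layers. By Cauchy–Schwarz,
$$|\nabla^jF(x,\chi(x))|^2\le(m\pi^2)^j\,j!\sum_{|I|=j}|\nabla_I\mathbf F|^2 .$$
Divide by $j!\rho^j$, use $m\pi^2/\rho=1-\pi$, and sum over $j$. ∎

### A.2 Proof of Lemma 7

The polarization is symmetric and affine in each argument, and $\widetilde g(x,\dots,x)=g(x)$. This gives unbiasedness. It also gives $\nabla_I\widetilde g(x,\dots,x)=\nabla^kg(x)/(b)_k$ for $|I|=k$, where $(b)_k=b(b-1)\cdots(b-k+1)\ge(b-D)^k$. By (N4),
$$\mathbb E|\widetilde g(V)|^2\le\sum_k\frac1{k!}\big\langle\nabla^kg(x),\,(I/r+xx^{\mathsf T}/a)^{\otimes k}\,\nabla^kg(x)\big\rangle .$$
Expand the tensor power and collect the terms with $j$ factors $xx^{\mathsf T}/a$. Their sum is $|\partial_x^jg|^2_{r,x}/(j!\,a^j)$. ∎

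### A.3 Proof of Lemma 8

Let $A(z)$ be the matrix with columns $\partial^\alpha\Psi(z)/\sqrt{\alpha!\,r^{|\alpha|}}$. The hypothesis says that $|A(x)^{\mathsf T}x|>\kappa|A(x)|$. With $r'=Dr/\varepsilon$, the binomial theorem gives
$$|A|^2_{r',x}=\sum_\alpha\frac{|\partial^\alpha\Psi(x)|^2}{\alpha!}\Big(\frac1r+\frac1{r'}\Big)^{|\alpha|}\le e^\varepsilon|A(x)|^2 .$$
By Lemma 7, the estimate $\widehat A=\widetilde A(V)$ satisfies $\mathbb E|\widehat A-A(x)|^2\le2\varepsilon|A(x)|^2$. The same calculation for $x\cdot\Psi$ gives
$$\mathbb E|\widehat A^{\mathsf T}x-A(x)^{\mathsf T}x|^2\le2\varepsilon|A(x)^{\mathsf T}x|^2.$$
By Markov's inequality, both relative errors are at most $1/2$ with probability at least $1-16\varepsilon$. On that event $|\widehat A^{\mathsf T}x|>\kappa|\widehat A|/3$. The squares of both sides are sums over columns, so some column satisfies the same inequality. ∎

### A.4 Proof of Lemma 9

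Regard $f$ as a multilinear polynomial in the entries $y_{\ell e}$. Evaluate its derivatives at the conditional mean $(\mathbb 1\{\ell\in L\}\,x)_\ell$, and put
$$N_j=\sum_{\ell_1,\dots,\ell_j\in L}|\nabla_{\ell_1}\cdots\nabla_{\ell_j}f|^2 .$$
Apply (N4) to the individual entries, conditionally on $L$. With (1), this gives $\operatorname{Var}_xf\ge\sum_{j\ge1}\mathbb EN_j/(j!\,\Gamma^j)$.

Also $\nabla^jg(x)=\mathbb E\sum_{\ell_1,\dots,\ell_j\in L}\nabla_{\ell_1}\cdots\nabla_{\ell_j}f$. By Cauchy–Schwarz, $|\nabla^jg(x)|^2\le\mathbb E|L|^j\cdot\mathbb EN_j$.

Finally, size biasing gives $\mathbb E|L|^j\le s\,\mathbb E(1+|L|)^{j-1}$. Minkowski's inequality and induction then give $\mathbb E|L|^j\le(s+j)^j$. Combining the three bounds proves the lemma. ∎

## Appendix B. Proofs for Section 6

### B.1 Proof of Theorem 10

Here $X_{ij}=\mu\sigma_i\sigma_j$ with $\mu^2=\lambda/n$, and $\lambda\rho\to\Lambda$.

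*Part (a).* Let $W=W_\rho$. Draw $\sigma'$ from the posterior given $W$, let $X'$ be its signal, and put $R=\langle\sigma,\sigma'\rangle/\sqrt n$. Then $\langle X,X'\rangle=\lambda(R^2-1)/2$.

We first bound $R$ by a standard second moment argument (compare Banks et al., 2018). Let $\mathcal L$ be the likelihood ratio of $W$ against pure noise, let $\mathbb E_0$ denote expectation under pure noise, and let $P_t=\mathbb P(|R|>t\mid W)$. Then
$$\mathbb P(|R|>t)^2=(\mathbb E_0\mathcal LP_t)^2\le\mathbb E_0\mathcal L^2P_t=\mathbb E_{\rm ind}\big[e^{\rho\langle X,X'\rangle}\mathbb 1\{|R|>t\}\big].$$
Under $\mathbb E_{\rm ind}$ the two label vectors are independent and uniform, so $\mathbb E_{\rm ind}e^{aR^2/2}\le(1-a)^{-1/2}$ for $0<a<1$. Choosing $a\in(\Lambda,1)$ gives $\mathbb P(|R|>t)\le Ce^{-ct^2}$. Consequently,
$$\|\langle X,X'\rangle\|_{L^{2D}}=O(\lambda D),\qquad \mathbb E\big[\mathbb E[\sigma_1\sigma_2\mid W]^2\big]=\frac{\mathbb ER^2-1}{n-1}=O(1/n).\tag{8}$$

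The Frobenius norm of $\mathbb E[XX^{\mathsf T}\mid W]$ is $\mathbb E[\langle X,X'\rangle^2\mid W]^{1/2}$. With $a'=2D/(2D-1)$, the inequalities of Hölder, Jensen and Minkowski give
$$\mathbb E\langle X,\psi(W)\rangle^2\le\|\langle X,X'\rangle\|_{L^{2D}}\sum_e\|\psi_e(W)\|^2_{L^{2a'}}.$$
Hypercontractivity states that a polynomial $P$ of degree $d$ in independent uniform signs and Gaussians satisfies $\|P\|_{L^b}\le(b-1)^{d/2}\|P\|_{L^2}$ for $b\ge2$ (O'Donnell, 2014, Chapters 9 and 11). Each $\psi_e(W)$ has degree at most $2D$ in $(\sigma,Z)$, and $(2a'-1)^{2D}\le9$.

Hence $\kappa_D(\rho)^2=O(D/\rho)$. In Theorem 3(a) with $r=\rho$, we get $\eta=O(\sqrt{D^3/\rho})\to0$. The second part of (8) completes the proof.

*Part (b).* We use self-avoiding walks, following Hopkins and Steurer (2017). Put $r=s^2/(m+\Gamma s)$, so that $\Lambda_1=\lambda r\to\Lambda$. Let $D=\lceil\log n/\log\Lambda_1\rceil$. Let $\mathcal P$ be a uniform self-avoiding path of length $D$ from vertex $1$ to vertex $2$, and set $g(z)=\mathbb E\prod_{e\in\mathcal P}(z_e/\mu)$. Then $g(X)=\sigma_1\sigma_2$. By symmetry, for any fixed such path $\mathcal P_0$,
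$$|g|^2_{r,X}=\sum_{S\subseteq\mathcal P_0}(n/\Lambda_1)^{|S|}\,\mathbb P(S\subseteq\mathcal P).$$
The term $S=\mathcal P_0$ is $O(n\Lambda_1^{-D})=O(1)$. Any other $S$ consists of an initial segment and a final segment, possibly empty, and $j$ interior segments. It satisfies $\mathbb P(S\subseteq\mathcal P)\le(2D)^j(n-D)^{-|S|-j}$. Summing over the lengths and positions of the segments bounds these terms by
$$(1+o(1))\Big(\frac{\Lambda_1}{\Lambda_1-1}\Big)^2\sum_{j\ge0}\Big(\frac{2D^2}{n(\Lambda_1-1)}\Big)^j=O(1).$$

Let $\bar y=s^{-1}\sum_\ell y_\ell$ and $\vartheta=|L|/s$. Given $(X,L)$, the entries of $\bar y$ are independent, with means $\vartheta X_e$ and variances at most $\max\{1,\vartheta\}^2/r$. Since $g$ is multilinear and homogeneous,
$$\mathbb E[g(\bar y)\sigma_1\sigma_2]=\mathbb E\vartheta^D\ge1,\qquad \mathbb Eg(\bar y)^2\le O(1)\cdot\mathbb E\max\{1,\vartheta\}^{2D}.$$
The last expectation is at most $1+\mathbb Ee^{2D(\vartheta-1)}\le1+e^{4D^2/s}=O(1)$.

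*Part (c).* Let $s_1=\lfloor s/2\rfloor$. Maximize $\sum_{\ell\in L'}\langle y_\ell,X'\rangle$ over all label vectors $\sigma'$ and all sets $L'$ of size $s_1$. The conditional mean of this sum is $|L\cap L'|\langle X,X'\rangle$.

By (1) and Bernstein's inequality, a deviation of $\delta s_1|X|^2$ has probability at most $2\exp(-\delta^2s_1|X|^2/(4\Gamma))$ for $\delta\le1$. There are at most $2^nm^{s_1}$ candidates, and $|X|^2=\lambda(n-1)/2$. The hypotheses give $\lambda s\to\infty$ and $\lambda n/\log m\to\infty$. So, with probability tending to one, all deviations are $o(s_1|X|^2)$ and $|L|\ge s_1$. The maximizer then satisfies $\langle X,X'\rangle=(1-o(1))|X|^2$, which is the claim. ∎

### B.2 Two Lemmas for Embedded Communities

Let $\xi_i=\mathbb 1\{i\in B\}$ and $\gamma=k/n$, so that $X_{ij}=\mu\xi_i\xi_j$. Put $\Theta=2n\gamma^2+8D$. In this subsection, $U$ and $I$ denote sets of vertices.

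**Lemma 12.** *Let $j\le2D$. For $|U|=j$, let $\phi_U$ be a Hilbert-space-valued polynomial in $\xi$ of degree at most $2D$. Then*
$$\mathbb E\Big|\sum_{|U|=j}\xi^U\phi_U\Big|^2\le\frac{\Theta^j}{j!}\sum_{|U|=j}\mathbb E\big[|\phi_U|^2\ \big|\ \xi^U=1\big].$$

**Proof.** We may set the variables in $U$ equal to one inside $\phi_U$. Expand in the orthonormal basis $\prod_{i\in I}(\xi_i-\gamma)/\sqrt{\gamma(1-\gamma)}$. The coefficient of $\sum_U\xi^U\phi_U$ at $I$ is
$$\sum_U\gamma^{|U\setminus I|}\,(\gamma(1-\gamma))^{|U\cap I|/2}\,\widehat\phi_U(I\setminus U),$$
and it vanishes unless $|I|\le4D$. By Cauchy–Schwarz, its squared norm is at most
$$\frac{(n\gamma^2+4D)^j}{j!}\sum_U|\widehat\phi_U(I\setminus U)|^2.$$
In the sum over $I$, each coefficient of $\phi_U$ occurs at most $2^j$ times. ∎

The correlation bound in the next lemma is known in sharper forms (Schramm and Wein, 2022; Sohn and Wein, 2025). We also need the bound on the capture score, and one argument gives both.

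**Lemma 13.** *If $\delta:=\sqrt{r\mu^2\Theta D}\le1/10$, then $\kappa_D(r)^2\le8\mu^2\Theta^2$ and $\operatorname{Corr}_D(\xi_1;W_r)\le2\gamma$.*

**Proof.** A *pinning* $\omega$ fixes some of the $\xi_i$. Let $|\omega|$ be the number fixed to one, and write $\|g\|_\omega^2=\mathbb E[\,|g|^2_{r,X}\mid\omega]$. We claim that if $\deg g\le d\le D$, $|\omega|+d\le D+1$, and $i$ is free, then
$$\|g\|_{\omega,\xi_i=1}\le2\|g\|_{\omega,\xi_i=0},\qquad\text{and hence}\qquad\|g\|_{\omega,\xi_i=1}\le2\|g\|_\omega.\tag{9}$$
We use induction on $d$. The case $d=0$ is immediate, so let $d\ge1$. Then $|\omega|\le D$.

Let $g_1$ be $g$ with its argument shifted by $\mu$ in each coordinate $\{i,l\}$ for which $l$ is pinned to one. Taylor's formula and (N2) give $|g_1|_{r,x}\le e^\delta|g|_{r,x}$ for every $x$.

For free $l\ne i$, let $\Delta_l$ be the forward difference with step $\mu$ in coordinate $\{i,l\}$. Taylor's formula, (N2) and Minkowski's inequality give, for any $P$ of degree at most $D$,
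$$\sum_l|\Delta_lP|^2_{r,x}\le\big(e^{\mu\sqrt{rD}}-1\big)^2|P|^2_{r,x}\le4r\mu^2D\,|P|^2_{r,x}.\tag{10}$$
With $\Delta_U=\prod_{l\in U}\Delta_l$, we have
$$g\big(X|_{\xi_i=1}+u\big)=\sum_U\xi^U\,(\Delta_Ug_1)\big(X|_{\xi_i=0}+u\big),$$
where $U$ ranges over sets of free vertices other than $i$.

Let $\omega'=(\omega,\xi_i=0)$, and consider the terms with $|U|=j$, where $1\le j\le d$. Apply Lemma 12 to the free variables, with values in Fock space. Since $\Delta_Ug_1$ has degree at most $d-j$, the induction hypothesis removes the conditioning on $\xi^U=1$ at a cost of $4^j$. By (10), these terms together have squared norm at most
$$(4\Theta)^j\sum_{|U|=j}\|\Delta_Ug_1\|^2_{\omega'}\le(4\delta)^{2j}\|g_1\|^2_{\omega'}.$$
Summing the norms over $j\ge0$ gives $\|g\|_{\omega,\xi_i=1}\le e^\delta(1-4\delta)^{-1}\|g\|_{\omega'}\le2\|g\|_{\omega'}$. This proves (9).

Lemma 12 with $j=2$ and two applications of (9) now give $\mathbb E|X\cdot\Psi|^2_{r,X}\le8\mu^2\Theta^2\|\Psi\|_r^2$. One application gives $\mathbb E[\xi_1g(X)]\le2\gamma\|g\|_r$. Both conclusions follow from (N3). ∎

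### B.3 Proof of Theorem 11

*Part (a).* With probability tending to one, $|B|\sim k$ and $|L|\sim s$. Consider a sum of $N$ entries $y_{\ell e}$ whose conditional mean is either $0$ or $(1+o(1))\Delta$, where $\Delta=O(\mu N)$. By (1) and Bernstein's inequality, thresholding at $\Delta/2$ errs with probability at most $2e^{-c\Delta^2/N}$. Polynomially many such tests therefore succeed together when $\Delta^2/N\gg1$.

Suppose that $\mu^2\nu\min\{\nu,s\}\gg1$. Then $\nu=k^2/n$, because $\mu\ll1$. The total of each layer has $\Delta^2/N\asymp\mu^2\nu^2$, so these totals identify $L$. The standardized degree of each vertex, summed over $L$, has $\Delta^2/N\asymp\mu^2\nu s$, so these degrees identify $B$.

Otherwise $\mu^2\nu\rho\gg1$, and we sum all layers. If $k^2\ge n$, threshold the degrees of the sum. If $k^2<n$, threshold its entries. In either case $\Delta^2/N\asymp\mu^2\nu\rho$.

*Part (b).* Take $D\le n^c$ with $c$ small, and note that $\Theta\le10D\nu$.

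Suppose that $\mu^2\nu s\ll1$. Lemma 9 and (N3) give $\operatorname{Corr}_D(\xi_1;\mathbf G)\le\operatorname{Corr}_D(\xi_1;W_R)$ with $R=\Gamma(s+D)$. By Lemma 13, this is at most $2\gamma$.

Otherwise $\mu^2\nu^2\ll1$ and $\mu^2\nu\bar\rho\ll1$. Take $r=144D^2\bar\rho$. Lemma 13 applies and gives $\kappa_D(r)\to0$, so $\eta\le1/4$ for large $n$. Theorem 3(a) gives $\operatorname{Corr}_D(\xi_1;\mathbf G)\le3\gamma$.

In both cases the mean squared error is at least $\gamma-9\gamma^2=(1-o(1))k/n$. ∎
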